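# Sample-Wise Reconstruction in Closed-Loop Games via Interlocking Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The closed-loop multi-subspace pursuit (CTRL-MSP) game of Pai et al. rewards its decoder only for reproducing the covariance of each class. We ask for which arrangements of class subspaces its equilibria must nevertheless return every individual sample, up to one global sign. We answer this for all arrangements. For generic samples and high coding precision, it happens exactly when there are at least three subspaces, each lies in the span of the others, and they do not split into two independent groups. The guarantee covers all local equilibria, and it is stable: a spectral gap converts the closed-loop loss into a bound on the sample-wise error. For random subspaces, we prove that this gap is dimension-free up to the exact threshold where reconstruction fails. Finally, for arbitrary nonlinear encoders and decoders, we show that mini-batches of size $b$ introduce a sample-wise penalty of exact order $1/b$.

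## 1 Motivation and Context

Closed-loop transcription (CTRL) trains an encoder $f$ and a decoder $g$ without comparing any sample to its reconstruction. It compares the features of each class, as a whole, with the features of the decoded class. Dai et al. (2022, Section 4.2) observed with some surprise that individual samples are often reconstructed well anyway. Tong et al. (2022) stressed that nothing guarantees this, and added explicit sample-wise constraints.

Pai et al. (2022) gave the first equilibrium theory, for linear maps and linearly independent class subspaces. They conclude that the loop maps each feature subspace onto itself. In that setting the decoder remains free to rotate every class inside its own subspace.

Independence looks like the most favorable case, but for reconstruction it is the least favorable. Linear relations among the classes tie their rotations together. This suggests a question: *which patterns of dependence force the loop to return each sample?*

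In this work, we give an exact answer by computing the decoder's generic freedom for every arrangement (Theorem 1). We show that one spectral quantity both excludes non-injective local equilibria and controls the reconstruction error (Theorem 2). We quantify a second source of sample-wise consistency, mini-batching, which requires no linearity (Theorem 3). Lastly, we prove a sharp, dimension-free phase transition for random subspaces (Theorem 4).

### 1.1 Related Works

**Rate reduction and CTRL.** Yu et al. (2020) introduced maximal coding rate reduction, and Buchanan et al. (2026) give a recent account of the subject. Wang et al. (2024, 2026) analyze the landscape of a regularized version with unconstrained features. It has rank-deficient local maximizers and involves no decoder. We know of no earlier sample-wise guarantee for the class-wise closed-loop loss.

**Identifiability from distributions.** It is well understood that distribution matching determines a map only up to symmetries of the data. Shrestha and Fu (2024) remove these symmetries by matching sufficiently diverse conditional distributions. Syrota et al. (2026) show that generic positive densities on a compact manifold admit no nontrivial isometric symmetry. On the algebraic side, two generic Hermitian matrices generate the full matrix algebra (see Bluhm et al., 2018), and King et al. (2021) study when generic tuples of subspaces have trivial stabilizer. Here the covariances may be singular, and their ranges form an *arbitrary* fixed arrangement.

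**Quantum expanders.** Our spectral gap is of the kind established for random unitaries by Hastings (2007) and for other random channels by Lancien and Youssef (2023). Franks and Moitra (2020) bound such a gap for highly redundant random frames, using nets and a Cheeger inequality. We follow that outline, with estimates sharp enough to reach the threshold. The threshold itself agrees with the condition under which the free product $\mathbb C^2*\mathbb C^k$ is a factor (Dykema, 1993).

## 2 Preliminaries

### 2.1 Data

Class $j\in\{1,\dots,k\}$ has data matrix $X_j\in\mathbb R^{d_x\times n_j}$, whose columns span a subspace $S_j$ of dimension $d_j\ge1$. The matrix $X=[X_1,\dots,X_k]$ has columns $x^1,\dots,x^n$, and $\pi_j=n_j/n$. Let $V=\sum_jS_j$ and $d=\dim V$. Features lie in $\mathbb R^{d_z}$. Except in Section 4, we assume $2\le d\le d_z$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. Composition is written as juxtaposition.

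*Whitened coordinates* on $V\cong\mathbb R^d$ are those in which $XX^\top/n=I$. In these coordinates, set $\Sigma_j=X_jX_j^\top/n_j$, so that $\sum_j\pi_j\Sigma_j=I$. Define

$$
\kappa=\max_j\|\Sigma_j\|,\qquad
\gamma=\min\Big\{\sum_j\pi_j\|[Y,\Sigma_j]\|_F^2:\ Y\in\mathbb R^{d\times d},\ \operatorname{tr}Y=0,\ \|Y\|_F=1\Big\}.
$$

We call $\gamma$ the *spectral gap*. Neither number depends on the choice of whitening. We have $1\le\kappa\le1/\min_j\pi_j$, and $\gamma\le\kappa^2$ because each $\Sigma_j$ has spectrum in $[0,\kappa]$.

### 2.2 The CTRL-MSP Game

Fix a precision $\varepsilon>0$ and put $a=d_z/\varepsilon^2$. A matrix $Z$ with $b$ columns has coding rate $R(Z)=\frac12\log\det(I+\frac abZZ^\top)$. For $Z,\hat Z$ of equal size, let

$$\Delta R(Z,\hat Z)=R([Z,\hat Z])-\tfrac12R(Z)-\tfrac12R(\hat Z).$$

Set $A=I+\frac abZZ^\top$ and $\hat A=I+\frac ab\hat Z\hat Z^\top$. Let $\mu_i\in(-1,1)$ be the eigenvalues of $(A+\hat A)^{-1}(\hat A-A)$. Simultaneous diagonalization gives

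$$\Delta R(Z,\hat Z)=-\frac14\sum_i\log(1-\mu_i^2)\ \ge\ \frac14\sum_i\mu_i^2.\tag{1}$$

In particular, $\Delta R(Z,\hat Z)=0$ exactly when $ZZ^\top=\hat Z\hat Z^\top$.

**Definition 1** (CTRL-MSP game; Pai et al., 2022). The encoder picks a linear $f:\mathbb R^{d_x}\to\mathbb R^{d_z}$ with $\|f(X_j)\|_F^2\le n_j$ for all $j$. The decoder then picks a linear $g:\mathbb R^{d_z}\to\mathbb R^{d_x}$. Their utilities are $\mathcal Q+\mathcal D$ and $-\mathcal D$ respectively, where

$$\mathcal Q(f)=R(f(X))-\sum_j\pi_jR(f(X_j)),\qquad \mathcal D(f,g)=\sum_j\Delta R\big(f(X_j),fgf(X_j)\big).$$

The pseudoinverse $g=f^+$ always achieves $\mathcal D=0$. Hence, as Pai et al. observe, $(f,g)$ is a Stackelberg equilibrium exactly when $f$ maximizes $\mathcal Q$ and $\mathcal D(f,g)=0$. Equilibria exist because $f|_V$ ranges over a compact set. We speak of a *local equilibrium* when $\mathcal D(f,g)=0$ and $f$ is a local maximizer of $\mathcal Q$ among feasible encoders.

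### 2.3 Faithfulness and Symmetry

**Definition 2** (Faithful pair). The pair $(f,g)$ is *faithful* if $f$ is injective on $V$ and $fgf|_V=\pm f|_V$.

When the data span $\mathbb R^{d_x}$, this says that $gf=\pm I$. Otherwise it says that $gf(x)=\pm x$ modulo $\ker f$ for $x\in V$. Neither ambiguity can be removed, since the game sees $g$ only through $fg$ and is unchanged by $g\mapsto-g$.

Let $\Gamma$ be the group of invertible linear maps $h:V\to V$ such that $h(X_j)h(X_j)^\top=X_jX_j^\top$ for all $j$.

**Lemma 1.**

1. If $f$ is injective on $V$, then the maps $fgf|_V$ with $\mathcal D(f,g)=0$ are exactly the maps $fh$ with $h\in\Gamma$.
2. $\Gamma=\{\pm I\}$ if and only if $\gamma>0$.

*Proof.* If $\mathcal D=0$, then $f(X_j)$ and $fgf(X_j)$ have equal covariances, and hence equal column spaces. So $h=(f|_V)^{-1}fgf|_V$ is defined and lies in $\Gamma$. Conversely, given $h\in\Gamma$, let $g$ be any linear extension of $h(f|_V)^{-1}$.

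In whitened coordinates, $\Gamma$ consists of the orthogonal matrices commuting with every $\Sigma_j$. If $\gamma>0$, these are scalar. If $\gamma=0$, some nonzero traceless $Y$ commutes with every $\Sigma_j$, and we may take $Y$ symmetric or skew. A reflection in an eigenspace of $Y$, or $e^{tY}$ for small $t\neq0$, is then a nonscalar element of $\Gamma$. ∎

## 3 Sample-Wise Reconstruction in CTRL-MSP

A family of nonzero subspaces is *connected* if it cannot be divided into two nonempty groups whose spans meet only at $0$. Repeated splitting divides any family into connected *components* with linearly independent spans.

**Definition 3** (Interlocking arrangement). The subspaces $S_1,\dots,S_k$ are *interlocking* if the following hold.

1. (Three classes.) $k\ge3$.
2. (No private directions.) $S_j\subseteq\sum_{i\ne j}S_i$ for every $j$.
3. (No splitting.) The family is connected.

For an arbitrary arrangement, put

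$$T_j=S_j\cap\sum_{i\neq j}S_i,\qquad p_j=d_j-\dim T_j.$$

Call the family of nonzero $T_j$ the *core*. As shown in Appendix A, each component of the core either has at least three members or consists of two equal subspaces. Let $s$ be the number of components of the first kind, plus the total dimension spanned by those of the second kind.

Our main result is the following.

**Theorem 1** (Classification of arrangements). *Fix $S_1,\dots,S_k$ and $n_j\ge d_j$. Below, "almost surely" refers to any distribution of $X$ with a density on $\prod_jS_j^{n_j}$.*

1. *(The decoder's freedom.) For all data spanning the $S_j$, the group $\Gamma$ contains a copy of*
$$O(p_1)\times\dots\times O(p_k)\times\{\pm1\}^s.$$
*Almost surely, this copy is all of $\Gamma$.*
2. *(Interlocking suffices.) If the arrangement is interlocking, then almost surely $\gamma>0$, and for all sufficiently small $\varepsilon$ every local equilibrium is faithful.*
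3. *(Interlocking is necessary.) Otherwise, for all data spanning the $S_j$ and every $\varepsilon>0$, some Stackelberg equilibrium is not faithful.*

The proof is in Appendix A. Its difficulty is that the subspaces themselves may have many symmetries, and the one preserving the covariances may vary with the data. For example, three generic $m$-dimensional subspaces of $\mathbb R^{2m}$ are preserved by a copy of $GL_m(\mathbb R)$, yet they are interlocking.

For subspaces in general position in $V$, the criterion becomes

$$k\ge3\qquad\text{and}\qquad\sum_jd_j-\max_jd_j\ge d.$$

For independent subspaces, $\Gamma\cong\prod_jO(d_j)$. Thus the arrangements that an injective linear encoder can orthogonalize are never among those where reconstruction is forced.

We now make the positive statement quantitative.

**Assumption 1.**

1. (Spectral gap.) $\gamma>0$.
2. (High coding precision.) $\displaystyle\varepsilon^2<\frac{\gamma}{32\kappa^2}\cdot\frac{d_z}{d}$.

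Suppose $f$ is injective on $V$. Write a feature as $z=f(x)+w$, with $x\in V$ and $w\perp f(V)$, and set $\|z\|_f^2=\|x\|^2+a\|w\|^2$, measuring $x$ in whitened coordinates. When $V=\mathbb R^{d_x}$, the quantity $\|fgf(x)-f(x)\|_f$ is simply the whitened norm of $gf(x)-x$.

**Theorem 2** (Stable reconstruction). *Under Assumption 1, every local maximizer $f$ of $\mathcal Q$ has the following properties.*

1. *(Injective encoder.) The matrix $f(X)f(X)^\top/n$ has $d$ eigenvalues greater than $\varepsilon^2/d_z$.*
2. *(The loss certifies reconstruction.) Every linear $g$ with $\mathcal D(f,g)\le(16\kappa)^{-2}$ satisfies*
$$\min_{\omega=\pm1}\Big(\frac1n\sum_{i=1}^n\|fgf(x^i)-\omega f(x^i)\|_f^2\Big)^{1/2}\le120\,\kappa^2\sqrt{\frac{\mathcal D(f,g)}{\gamma}}.$$

The proof is in Appendix B. The gap acts on both players. It couples any direction the encoder discards to the directions it keeps, which makes restoring that direction profitable. It also makes every rotation by the decoder, other than $\pm I$, visible in some class covariance.

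## 4 Generalization via Mini-Batches

Theorem 1 concerns the loss on the full data set. In the experiments of Pai et al., the loss is evaluated on mini-batches. We show that this changes the set of best responses, whatever the data and the function classes.

Fix one class and *arbitrary* maps $f,g$. Let $x$ be a uniformly chosen sample of the class, and put $z=f(x)$ and $\hat z=fgf(x)$. Normalize by setting

$$T_0=2I+a\,\mathbb E(zz^\top+\hat z\hat z^\top),\qquad u=\sqrt a\,T_0^{-1/2}z,\qquad v=\sqrt a\,T_0^{-1/2}\hat z.$$

Let $\ell$ be the largest value of $\|u\|^2+\|v\|^2$ over the class. Define the sample-wise error

$$\mathcal E=\mathbb E\big[\|u-v\|^2\|u+v\|^2\big].$$

It vanishes exactly when $\hat z=\pm z$ for each sample. Let $L_b$ be the expectation of $\Delta R(f(X_B),fgf(X_B))$, where $X_B$ consists of $b$ independent copies of $x$.

**Theorem 3** (Mini-batches impose a sample-wise loss).

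1. *(Every batch size.) For all $b\ge1$, we have $\displaystyle L_b\ge\frac{b}{72(b+\ell)^2}\,\mathcal E$.*
2. *(Exact order.) If the full-batch loss of the class is zero, then*
$$\lim_{b\to\infty}bL_b=\tfrac14\,\mathbb E\|vv^\top-uu^\top\|_F^2\in[\mathcal E/8,\ \mathcal E/4].$$

*Proof.* We have

$$\|vv^\top-uu^\top\|_F^2=\tfrac12\big(\|u-v\|^2\|u+v\|^2+\langle u-v,u+v\rangle^2\big),\tag{2}$$

whose expectation lies in $[\mathcal E/2,\mathcal E]$. After congruence by $T_0^{-1/2}$, the matrices $A+\hat A$ and $\hat A-A$ in (1) become

$$T=I+\sum_{i=1}^b\tau_i,\qquad E=\bar E+\sum_{i=1}^b\xi_i.$$

Here $\bar E=\mathbb E(vv^\top-uu^\top)$, while $\tau_i$ and $\xi_i$ are the centered versions of $(v_iv_i^\top+u_iu_i^\top)/b$ and $(v_iv_i^\top-u_iu_i^\top)/b$. With $\rho=\ell/b$,

$$\|\tau_i\|\le\rho,\qquad\sum_i\mathbb E\tau_i^2\preceq\rho I,\qquad \sigma^2:=\mathbb E\|E\|_F^2=\|\bar E\|_F^2+\sum_i\mathbb E\|\xi_i\|_F^2\ge\frac{\mathcal E}{2b}.$$

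We bound the root mean square Frobenius norm of each term in

$$TE=E+\sum_i\tau_i\bar E+\sum_{i<l}(\tau_i\xi_l+\tau_l\xi_i)+\sum_i(\tau_i\xi_i-\mathbb E\tau_i\xi_i)+\sum_i\mathbb E\tau_i\xi_i.$$

Within each of the three middle sums, the summands are orthogonal in $L^2$. These sums are therefore bounded by $\sqrt\rho\,\sigma$, $\sqrt{2\rho}\,\sigma$ and $\rho\sigma$. The last sum is bounded by $\sqrt\rho\,\sigma$, because $\sum_i\mathbb E\langle\tau_iY,\xi_i\rangle\le\sqrt\rho\,\sigma$ whenever $\|Y\|_F=1$. Hence $\mathbb E\|TE\|_F^2\le9(1+\rho)^2\sigma^2$.

Now $\|E\|_F^2=\langle T^{-1/2}ET^{-1/2},T^{1/2}ET^{1/2}\rangle$ and $\|T^{1/2}ET^{1/2}\|_F\le\|TE\|_F$. By Cauchy–Schwarz and (1),

$$\sigma^4\le4L_b\cdot9(1+\rho)^2\sigma^2,$$

which proves the first claim.

For the second, $\bar E=0$, and $A,\hat A$ stay in a compact set of positive definite matrices independent of $b$. Expanding (1) gives

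$$\Delta R=\tfrac14\|E\|_F^2+O\big(\|E\|_F^2\|T-I\|_F+\|E\|_F^4\big).$$

Both $E$ and $T-I$ are averages of bounded, centered, independent matrices. The remainder thus has expectation $O(b^{-3/2})$, and (2) finishes the proof. ∎

Consequently, if some admissible decoder returns every feature exactly, then *every* minimizer of the expected mini-batch loss returns every feature up to a sign, which may depend on the sample. This applies in particular to linear maps on independent subspaces.

That finite samples bias a distributional loss is familiar; the diagonal terms of the empirical maximum mean discrepancy are an example (Gretton et al., 2012). Theorem 3 identifies the bias of the closed-loop loss as a reconstruction penalty. The constraint of Tong et al. (2022) is $L_1=0$, which by the theorem is equivalent to $L_b=0$ for any $b$.

## 5 Evaluation on Random Subspaces

Theorem 2 is useful in high dimension only if $\gamma$ does not decay. We evaluate it on the model

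$$X_j=G_j\Xi_j,\qquad G_j\in\mathbb R^{d_x\times m},\quad\Xi_j\in\mathbb R^{m\times n_j},\quad n_1=\dots=n_k\ge m,$$

with independent standard normal entries.

**Theorem 4** (Dimension-free phase transition). *Fix $k\ge3$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $k$ and $\delta$, such that the following hold.*

1. *(Above the threshold.) If $d_x>(k-1)m$, then $\gamma=0$ almost surely.*
2. *(Below the threshold.) If $(1+\delta)m\le d_x\le(k-1-\delta)m$ and $n_j\ge Cm$, then $\gamma\ge c$ with probability at least $1-Ce^{-cm}$.*

The proof is in Appendix C. In the second regime, $V=\mathbb R^{d_x}$ and $\kappa\le k$. A constant precision therefore suffices in Theorem 2, and a small closed-loop loss bounds the mean squared whitened reconstruction error, up to sign, by a constant multiple of itself. This holds already for three random subspaces of half the ambient dimension.

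## 6 Conclusion

We determined exactly when the CTRL-MSP game forces sample-wise reconstruction. On the full data set, the mechanism is linear dependence among the classes, and a spectral gap measures its strength. On mini-batches, the loss itself contains a sample-wise term.

Our results describe equilibria and approximate best responses. They do not show that gradient methods find a best response, and the decoder's landscape remains to be studied. The compressive regime $d_z<d$, where the encoder also chooses which relations among the classes to create, is likewise open.

## References

- A. Bluhm, L. Rauber, M. M. Wolf (2018). Quantum compression relative to a set of measurements. arXiv:1708.04898.
- S. Buchanan, D. Pai, P. Wang, Y. Ma (2026). Principles and practice of deep representation learning. arXiv:2606.06624.
- X. Dai et al. (2022). CTRL: Closed-loop transcription to an LDR via minimaxing rate reduction. *Entropy* 24(4). arXiv:2111.06636.
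- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- K. Dykema (1993). Free products of hyperfinite von Neumann algebras and free dimension. *Duke Math. J.* 69.
- C. Franks, A. Moitra (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. *COLT*.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola (2012). A kernel two-sample test. *JMLR* 13.
- M. B. Hastings (2007). Random unitaries give quantum expanders. arXiv:0706.0556.
- E. King, D. Mixon, S. Waldron (2021). Testing isomorphism between tuples of subspaces. arXiv:2105.03448.
- C. Lancien, P. Youssef (2023). A note on quantum expanders. arXiv:2302.07772.
- D. Pai, M. Psenka, C.-Y. Chiu, M. Wu, E. Dobriban, Y. Ma (2022). Pursuit of a discriminative representation for multiple subspaces via sequential games. arXiv:2206.09120.
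- A. Pajor (1998). Metric entropy of the Grassmann manifold. *Convex Geometric Analysis*, MSRI Publications 34.
- S. Shrestha, X. Fu (2024). Towards identifiable unsupervised domain translation: A diversified distribution matching approach. *ICLR*.
- S. Syrota, A. Lopez I Serrano, J. Franck, S. Hauberg (2026). Identifiable alignment of unpaired representations. arXiv:2611.11460.
- S. Szarek (1982). Nets of Grassmann manifold and orthogonal group. *Proc. Research Workshop on Banach Space Theory*, Iowa City.
- S. Tong et al. (2022). Unsupervised learning of structured representations via closed-loop transcription. arXiv:2210.16782.
- S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu, Y. Ma (2024). A global geometric analysis of maximal coding rate reduction. arXiv:2406.01909.
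- P. Wang, P. Chen, H. Liu, R. Jiang (2026). A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072.
- Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma (2020). Learning diverse and discriminative representations via the principle of maximal coding rate reduction. arXiv:2006.08558.

# Appendix

Appendix A proves Theorem 1, Appendix B proves Theorem 2, and Appendix C proves Theorem 4. Appendix B does not depend on the other two.

## A Proof of Theorem 1

We first treat interlocking arrangements, and then reduce the general case to them.

Inner products $q_j$ on $S_j$ correspond bijectively and analytically to positive semidefinite matrices $C_j$ with range $S_j$, through $q_j(x,y)=x^\top C_j^+y$. An invertible map $h$ satisfies $hC_jh^\top=C_j$ exactly when it restricts to an isometry of $(S_j,q_j)$. Write $\Gamma(q)$ for the group of linear maps of $V$ that do so for every $j$. For $C_j=X_jX_j^\top$, this is $\Gamma$.

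**Lemma 2.** If the arrangement is interlocking, then $\Gamma(q)=\{\pm I\}$ for almost every $q=(q_1,\dots,q_k)$. This also holds when $\dim V=1$.

*Proof.* *Step 1: an analytic family of symmetries.* Since there are no private directions, $\sum_{i\ne j}C_i$ has range $V$. It defines a $\Gamma(q)$-invariant inner product on $V$, whose restriction to $S_j$ we call $r_j$. Note that $r_j$ does not depend on $q_j$.

By Fubini's theorem, outside a closed null set each $q_j$ has distinct eigenvalues relative to $r_j$. There the eigenlines, ordered by eigenvalue, depend analytically on $q$. Each $h\in\Gamma(q)$ preserves both $q_j$ and $r_j$, so it acts by a sign on every eigenline.

Fix one of the finitely many assignments of signs, and let $h_j(q)$ be the resulting $q_j$-isometry of $S_j$. These maps extend to a linear map of $V$ exactly when

$$\sum_jh_j(q)x_j=0\quad\text{whenever }x_j\in S_j\text{ and }\sum_jx_j=0.$$

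This condition is analytic in $q$. On a connected open set, it holds either everywhere or on a null set. So if the lemma fails, there are a nonempty open set $\mathcal O$ and a nonconstant assignment of signs that defines a nonscalar $h(q)\in\Gamma(q)$ for every $q\in\mathcal O$.

*Step 2: the algebra it generates.* Let $\mathcal A$ be the unital real algebra generated by all $h(q)$ with $q\in\mathcal O$. Every $S_j$ is an $\mathcal A$-submodule of $V$. There are two cases.

If the signs on $S_j$ agree, then $\mathcal A$ acts on $S_j$ by scalars. So $S_j$ is a sum of isomorphic one-dimensional modules.

If they do not agree, rotate $q_j$ by a small $O\in SO(S_j,r_j)$ and keep the other inner products fixed. This leaves $r_j$ unchanged and replaces $h_j$ by $Oh_jO^{-1}$. A linear functional that vanishes on these conjugates vanishes, by analyticity, on the conjugates by all of $SO(S_j,r_j)$. Thus $\mathcal A|_{S_j}$ contains all the latter.

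Taking differences, we obtain $ee^\top-e'e'^\top$ for every orthonormal pair $e,e'$, written in $r_j$-orthonormal coordinates. Together with $I$, these span the symmetric matrices, which generate all matrices. So $S_j$ is a simple module of dimension at least two.

*Step 3: connectedness.* The module $V$ is a sum of simple modules, so it is the direct sum of its isotypic components. Each $S_j$ lies in one of them, and by connectedness there is only one. Its simple module is not one-dimensional, because $h(q)$ is nonscalar. Hence all the $S_j$ are isomorphic simple modules of dimension at least two.

*Step 4: three classes.* Fix module isomorphisms $S_1\to S_2$ and $S_1\to S_3$, and use them to pull $q_2,q_3$ back to $S_1$. As $q$ ranges over $\mathcal O$, we obtain an open set of triples of inner products on $S_1$. Each triple is preserved by the nonscalar map $h_1(q)$.

For almost every triple, however, the second form has distinct eigenvalues relative to the first, and the third has no zero entry in the corresponding eigenbasis. A map preserving the first two forms is then a diagonal sign matrix, and the third forces its signs to agree. This is a contradiction. ∎

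*Proof of Theorem 1.* In any relation $\sum_jx_j=0$ with $x_j\in S_j$, each $x_j$ lies in $T_j$. Let $P_j$ be the $q_j$-orthogonal complement of $T_j$ in $S_j$. It follows that

$$V=P_1\oplus\dots\oplus P_k\oplus\sum_jT_j,\qquad T_j\subseteq\sum_{i\ne j}T_i.$$

The components of the core have independent spans, so each member of a component lies in the sum of the other members. A component therefore either is interlocking or consists of two equal subspaces.

Every $h\in\Gamma$ preserves each $T_j$, each $P_j$, and the span of each component. Conversely, isometries can be chosen independently on these direct summands. Hence $\Gamma$ is the product of the groups $O(P_j,q_j)$ and the symmetry groups of the components, taken with the inner products $q_j|_{T_j}$. The map $X\mapsto(q_j|_{T_j})_j$ is a submersion on spanning data, so it pulls null sets back to null sets.

An interlocking component always contributes at least $\{\pm I\}$, and by Lemma 2 it almost surely contributes nothing more. For two equal subspaces of dimension $m$, simultaneous diagonalization gives a subgroup $\{\pm1\}^m$. This is the whole group when the relative eigenvalues are distinct, which holds almost surely. This proves part 1.

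Since $d\ge2$, the group in part 1 has order two exactly when all $p_j$ vanish and the core is one component with at least three members. That is the interlocking condition. Part 2 now follows from Lemma 1 and from Theorem 2 with $\mathcal D=0$.

For part 3, take a maximizer $f$ of $\mathcal Q$. If $f$ is not injective on $V$, then $(f,f^+)$ is not faithful. Otherwise, apply Lemma 1 to some $h\in\Gamma\setminus\{\pm I\}$. ∎

## B Proof of Theorem 2

Work in whitened coordinates. Let $F\in\mathbb R^{d_z\times d}$ be the matrix of $\sqrt a\,f|_V$. Write $M=F^\top F$ and $F=UM^{1/2}$, with $U^\top U=I$. Part 1 of the theorem states that $M\succ I$. We prove this first, and then show that it implies part 2.

**Lemma 3.** Under Assumption 1, every local maximizer of $\mathcal Q$ has $M\succ I$.

*Proof.* We have

$$2\mathcal Q(f)=\Phi(M):=\log\det(I+M)-\sum_j\pi_j\log\det(I+M\Sigma_j).$$

Because $M'\mapsto UM'^{1/2}$ is continuous, $M$ is a local maximizer of $\Phi$ on the convex set

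$$\mathcal M=\{M'\succeq0:\operatorname{tr}(M'\Sigma_j)\le a\text{ for all }j\}.$$

Since $\gamma>0$, the $\Sigma_j$ are not all equal. Strict concavity of $\log\det$ then gives $\Phi(tI)>0=\Phi(0)$ for $t>0$, so $M\ne0$.

Put $K=M(I+M)^{-1}$. The gradient of $\Phi$ at $M$ is

$$\nabla=(I+M)^{-1}-\sum_j\pi_j\Sigma_j(I+M\Sigma_j)^{-1}.$$

First-order optimality gives

$$\operatorname{tr}(\nabla M')\le\operatorname{tr}(\nabla M)\le\operatorname{tr}K\qquad\text{for all }M'\in\mathcal M.\tag{3}$$

Let $\Delta_j=\Sigma_j-I$. We claim that

$$\nabla\succeq\kappa^{-1}(I-K)\Big(\sum_j\pi_j\Delta_jK\Delta_j\Big)(I-K).\tag{4}$$

By continuity, it suffices to prove this for arbitrary $M\succ0$. With $B=M^{-1}+I$, we have

$$\nabla=M^{-1}\Big(\sum_j\pi_j(B+\Delta_j)^{-1}-B^{-1}\Big)M^{-1},$$

$$(B+\Delta_j)^{-1}=B^{-1}-B^{-1}\Delta_jB^{-1}+B^{-1}\Delta_j(B+\Delta_j)^{-1}\Delta_jB^{-1}.$$

The linear terms cancel because $\sum_j\pi_j\Delta_j=0$. Moreover $B+\Delta_j\preceq\kappa B$, $B^{-1}=K$ and $M^{-1}B^{-1}=I-K$. This proves (4).

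Now diagonalize $K$, with eigenvalues $t_1,\dots,t_d\in[0,1)$. In this basis, set $w_{il}=\sum_j\pi_j(\Delta_j)_{il}^2$. Applying the definition of $\gamma$ to the traceless part of the projection onto a set $S$ of coordinates gives

$$\sum_{i\in S,\ l\notin S}w_{il}\ge\frac{\gamma|S|(d-|S|)}{2d}.\tag{5}$$

Suppose that $L=\{i:t_i\le\frac12\}$ has $r\ge1$ elements, and let $\Theta=\sum_{i\in L}\sum_lw_{il}t_l$. Keeping only the terms with $l\notin L$, we get from (5) that

$$\Theta\ge\frac{\gamma r(d-r)}{4d}.$$

Alternatively, use the symmetry of $w$ for $l\in L$, and $t_l\ge t_i$ for $l\notin L$. Then (5) for singletons gives

$$\Theta\ge\sum_{i\in L}t_i\sum_lw_{il}\ge\frac\gamma4\sum_{i\in L}t_i.$$

Averaging the two bounds,

$$\Theta\ge\frac{\gamma r}{8d}\Big(d-r+\sum_{i\in L}t_i\Big)\ge\frac{\gamma r}{8d}\operatorname{tr}K.$$

Let $P_L$ be the coordinate projection onto $L$. The matrix $M'=aP_L/(\kappa r)$ lies in $\mathcal M$. By (3) and (4),

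$$\operatorname{tr}K\ge\frac a{\kappa r}\cdot\frac{\Theta}{4\kappa}\ge\frac{a\gamma}{32\kappa^2d}\operatorname{tr}K.$$

Since $\operatorname{tr}K>0$, this contradicts Assumption 1. Hence $L$ is empty, which means $M\succ I$. ∎

**Lemma 4.** If $\gamma>0$ and $M\succ I$, then part 2 of Theorem 2 holds.

*Proof.* Let $\hat F$ be the matrix of $\sqrt a\,fgf|_V$, and put

$$J=UM^{-1/2}U^\top+(I-UU^\top),\qquad H=J\hat F.$$

Then $JF=U$, $0\prec J\preceq I$ and $\|z\|_f=\sqrt a\|Jz\|$. The quantity to be bounded is $\min_\omega\|H-\omega U\|_F$.

Apply (1) to $A_j=I+F\Sigma_jF^\top$ and $\hat A_j=I+\hat F\Sigma_j\hat F^\top$. It gives $\sum_i\mu_i^2\le4\mathcal D\le\frac14$. The eigenvalues of $A_j^{-1}(\hat A_j-A_j)$ are $2\mu_i/(1-\mu_i)$, so

$$\|A_j^{-1/2}(\hat A_j-A_j)A_j^{-1/2}\|_F\le8\sqrt{\mathcal D}.$$

Since $JA_jJ=J^2+U\Sigma_jU^\top\preceq2\kappa I$, we obtain

$$\|H\Sigma_jH^\top-U\Sigma_jU^\top\|_F\le e:=16\kappa\sqrt{\mathcal D}\le1.\tag{6}$$

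Averaging with weights $\pi_j$ gives $\|HH^\top-UU^\top\|_F\le e$.

Lemma 5.4 of Tu et al. (2016) states that, for matrices $H,U$ of equal size with $d$ columns,

$$\min_{O\in O(d)}\|H-UO\|_F^2\le\frac{\|HH^\top-UU^\top\|_F^2}{2(\sqrt2-1)\,\sigma_d(U)^2}.$$

So some orthogonal $O$ has $\|H-UO\|_F\le1.1e$. Replacing $H$ by $UO$ in (6), we find

$$\|[O,\Sigma_j]\|_F\le e+\kappa(2.2e+1.21e^2)\le4.5\kappa e.$$

With $t=\operatorname{tr}(O)/d\in[-1,1]$, the definition of $\gamma$ yields

$$\min_\omega\|O-\omega I\|_F^2=2d(1-|t|)\le2d(1-t^2)=2\|O-tI\|_F^2\le\frac{2(4.5\kappa e)^2}{\gamma}.$$

Using $\gamma\le\kappa^2$, we conclude that $\min_\omega\|H-\omega U\|_F\le7.5\kappa e/\sqrt\gamma=120\kappa^2\sqrt{\mathcal D/\gamma}$. ∎

Lemmas 3 and 4 together prove Theorem 2.

## C Proof of Theorem 4

If $d_x>(k-1)m$, then almost surely $S_1\not\subseteq\sum_{i\ne1}S_i$. Part 1 follows from Theorem 1 and Lemma 1.

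For part 2, we have $d=d_x$ almost surely. Constants $c,C>0$ depend only on $k,\delta$ and may change from line to line. We may assume that $m$ is large. Put

$$N=km,\qquad G=[G_1,\dots,G_k],\qquad W=G^\top(GG^\top)^{-1/2},\qquad P=WW^\top.$$

Then $P$ is a uniformly random orthogonal projection of rank $d$ in $\mathbb R^N$, and

$$\min(d,N-d)\ge(1+\delta)m.\tag{7}$$

"Block-diagonal" refers to $k$ blocks of size $m$, and all projections are orthogonal. We often use $\|[B,P]\|_F\le\|B\|_F$. The proof has three steps.

1. We show that $P$ is far from commuting with block-diagonal projections and complex structures (Lemmas 5 and 6).
2. We extend this to all block-diagonal matrices (Lemma 7).
3. We transfer the result to the class covariances.

**Lemma 5** (Small ranks). There is $\eta=\eta(k,\delta)>0$ such that, with probability at least $1-2e^{-m}$, every real block-diagonal projection $Q$ of rank $q\le\delta m/8$ satisfies $\|[Q,P]\|_F\ge\eta\sqrt q$.

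*Proof.* Fix $Q$ with $q\ge1$. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $QPQ$ on the range of $Q$, so that

$$\|[Q,P]\|_F^2=2\sum_i\lambda_i(1-\lambda_i).$$

By rotation invariance, the $\lambda_i$ are distributed as the eigenvalues of $(\Omega_1+\Omega_2)^{-1}\Omega_1$. Here $\Omega_1,\Omega_2$ are independent $q\times q$ standard Wishart matrices with $d$ and $N-d$ degrees of freedom. These eigenvalues are independent of $\Omega=\Omega_1+\Omega_2$, because the two polar factors of a Gaussian matrix are independent. Writing $\Lambda=\prod_i\lambda_i(1-\lambda_i)$, we have

$$\Lambda\,(\det\Omega)^2=\det\Omega_1\det\Omega_2.$$

Choose an integer $\alpha$ with $(1+\delta/4)m\le2\alpha\le(1+\delta/2)m$. By (7), each of $\det\Omega_1$ and $\det\Omega_2$ is a product of $q$ independent $\chi^2_\nu$ variables with $\nu\ge(1+7\delta/8)m$. For these,

$$\mathbb E(\chi_\nu^2)^{-\alpha}\le(\nu-2\alpha)^{-\alpha}\le(\delta m/4)^{-\alpha}.$$

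Also $\mathbb E\det\Omega\le N^q$, so $\mathbb E(\det\Omega)^{-2\alpha}\ge N^{-2\alpha q}$ by Jensen's inequality. Independence now gives $\mathbb E\Lambda^{-\alpha}\le(4k/\delta)^{2\alpha q}$.

If $\|[Q,P]\|_F\le2\eta\sqrt q$, then $\Lambda\le(2\eta^2)^q$ by the AM–GM inequality. For small $\eta$, Markov's inequality bounds the probability of this event by $(C\eta)^{(1+\delta/4)mq}$.

Each $Q$ is determined by $q$ orthonormal vectors, each lying in one block. So these projections have an $\eta\sqrt q$-net of size at most $k^q(C/\eta)^{mq}$. For small $\eta$, the union bound over the net is at most $e^{-mq}$. Summing over $q$ completes the proof. ∎

Let $\mathcal B$ be the set of real block-diagonal matrices of the following two types:

- (i) projections of rank $q\in[\delta m/8,\,N/2]$;
- (ii) skew-symmetric partial isometries whose blocks have rank at least $m-1$.

**Lemma 6** (Large ranks). There is $\eta=\eta(k,\delta)>0$ such that, with probability at least $1-e^{-N^2}$, every $B\in\mathcal B$ satisfies $\|[B,P]\|_F\ge\eta\sqrt N$.

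*Proof.* We use two volumetric facts.

First, Szarek (1982) and Pajor (1998) show that covering the rank-$d$ projections by Frobenius balls of radius $\eta\sqrt{\min(d,N-d)}$ requires at least $(c/\eta)^{d(N-d)}$ balls. A maximal separated set is a cover, and congruent balls have equal probability. Together with (7), this gives, for any fixed matrix $P_0$,

$$\Pr\big(\|P-P_0\|_F\le\eta\sqrt N\big)\le(C\eta)^{d(N-d)}.\tag{8}$$

Second, let $\|B_0\|\le1$, and conjugate $B_0$ by a product of special orthogonal and unitary groups acting on orthogonal summands of $\mathbb R^N$. If the orbit has dimension $D$, then it has an $\eta\sqrt N$-net of size at most $(C/\eta)^D$ for $\eta\le1$. Indeed, the orbit has diameter at most $\pi\sqrt N$ in the quotient of the Frobenius metric on the group. Its geodesics from $B_0$ are $e^{tY}B_0e^{-tY}$, with $Y$ orthogonal to the Lie algebra of the stabilizer. So the orbit is a 2-Lipschitz image of a $D$-dimensional Euclidean ball of radius $\pi\sqrt N$.

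Fix $B\in\mathcal B$, and suppose that $\|[B,P]\|_F\le2\eta\sqrt N$. Let $\bar P$ be the block-diagonal part of $P$ with respect to the complex eigenspaces of $B$. It is real and symmetric. Distinct eigenvalues of $B$ are at least $1$ apart, so $\|P-\bar P\|_F\le2\eta\sqrt N$.

The spectral projection $P'=\mathbf 1[\bar P>\frac12]$ commutes with $B$ and is a nearest projection to $\bar P$. Writing $d'$ for its rank, we therefore have

$$\|P-P'\|_F\le4\eta\sqrt N,\qquad|d-d'|\le\|P-P'\|_F^2\le16\eta^2N.$$

The set $\mathcal B$ is a union of at most $N^C$ orbits of the above kind. So is the set of possible $P'$ for a fixed $B$. Let $D_B$ and $D_{P'}$ denote the dimensions of such orbits. Take nets of both and apply (8) at radius $5\eta\sqrt N$. The probability that the lemma fails is then at most

$$C^{N^2}\max\ \eta^{\,d(N-d)-D_{P'}-D_B},\tag{9}$$

where the maximum is over the orbits that occur. It remains to bound the exponent from below.

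*Type (i).* If the blocks have ranks $q_j$, then $D_B=\sum_jq_j(m-q_j)\le q(N-q)/k$. Let $P'$ have rank $xq$ on the range of $B$ and rank $y(N-q)$ on its kernel. Then

$$d'(N-d')-D_{P'}=q(N-q)\,[x(1-y)+y(1-x)].$$

The number $t=d'/N$ lies between $x$ and $y$. The bracket is symmetric in $x$ and $y$, so suppose $x\le t\le y$. If $x\le\frac12$, replacing $y$ by $t$ does not increase the bracket. Otherwise $y>\frac12$, and replacing $x$ by $t$ does not increase it. In both cases the result is a convex combination of $t$ and $1-t$. By (7), the exponent in (9) is thus at least

$$\frac\delta k\,q(N-q)-C\eta^2N^2.$$

*Type (ii).* Each block has an orbit of dimension $\binom m2-\lfloor m/2\rfloor^2\le m^2/4$, so $D_B\le mN/4$. The projection $P'$ is complex-linear on the range of $B$, and $\dim\ker B\le k$. Hence $D_{P'}\le\frac12d'(N-d')+k^2$. By (7), $d(N-d)\ge(1+\delta)mN/2$, so the exponent is at least

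$$\frac{\delta mN}4-C\eta^2N^2-k^2.$$

In both cases the exponent is at least $cN^2$ for small $\eta$ and large $m$. Decreasing $\eta$ further makes (9) at most $e^{-N^2}$. ∎

**Lemma 7** (All block-diagonal matrices). On the events of Lemmas 5 and 6, every real block-diagonal $B$ satisfies

$$\|[B,P]\|_F\ge c\min_{t\in\mathbb R}\|B-tI\|_F.$$

*Proof.* Let $\eta$ be the smaller of the two constants. Passing to $I-Q$ when necessary, every real block-diagonal projection $Q$ of rank $q$ satisfies

$$\|[Q,P]\|_F\ge\eta\sqrt{\min(q,N-q)}.\tag{10}$$

Next, every real block-diagonal skew partial isometry $J$ of rank $r$ satisfies

$$\|[J,P]\|_F\ge c\sqrt r.\tag{11}$$

To see this, apply (10) to $Q=-J^2$, noting that $\|[Q,P]\|_F\le2\|[J,P]\|_F$. This settles the case $r\le N/2$. For $r>N/2$, it gives $\sqrt{N-r}\le2\|[J,P]\|_F/\eta$. Extend $J$ on its kernel to a matrix $J'$ of type (ii), so that $\|J-J'\|_F\le\sqrt{N-r}$. Then

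$$\eta\sqrt N\le\|[J',P]\|_F\le(1+2/\eta)\|[J,P]\|_F,$$

which proves (11).

We now use the Cheeger argument. Let $H\succeq0$ be Hermitian. Suppose that the projections $\Pi_t=\mathbf 1[H^2>t]$ satisfy $\|[\Pi_t,P]\|_F^2\ge c\operatorname{rank}\Pi_t$ for all $t>0$. In an eigenbasis of $H$, with eigenvalues $\beta_i$, integration over $t$ gives

$$c\|H\|_F^2\le\sum_{i,l}|P_{il}|^2\,|\beta_i^2-\beta_l^2|\le2\|[H,P]\|_F\|H\|_F.\tag{12}$$

The last step uses Cauchy–Schwarz and $\sum_l|P_{il}|^2\le1$. Note also that taking the positive or negative part of a Hermitian matrix does not increase the Frobenius norm of its commutator with $P$.

If $B$ is symmetric, subtract a median eigenvalue. The positive and negative parts then have rank at most $N/2$, so (10) and (12) apply to each.

If $B$ is skew, consider the positive and negative parts of $iB$. Each of their projections $\Pi_t$ is orthogonal to its complex conjugate. Hence $J=2\operatorname{Im}\Pi_t$ is a real block-diagonal skew partial isometry of rank $2\operatorname{rank}\Pi_t$. Since $\|[\Pi_t,P]\|_F\ge\frac12\|[J,P]\|_F$, we can apply (11) and (12).

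For general $B$, the commutators of its symmetric and skew parts with $P$ are orthogonal to each other. The two cases therefore combine. ∎

*Proof of Theorem 4, part 2.* Split $W$ into blocks $W_j=G_j^\top(GG^\top)^{-1/2}$, and put $A_j=W_j^\top W_j$.

The singular values of a $p\times p'$ standard Gaussian matrix with $p\ge p'$ lie within $\sqrt{p'}+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). So with probability at least $1-Ce^{-cm}$, we have $\sigma_m(W_j)\ge\sigma_m(G_j)/\|G\|\ge c$ for every $j$. The spectrum of $A_j$ then lies in $\{0\}\cup[c^2,1]$. Comparing entries in an eigenbasis of $A_j$ gives

$$\|[Y,A_j^{1/2}]\|_F\le C\|[Y,A_j]\|_F\qquad\text{for all }Y.$$

Let $Y$ be traceless, and put $e^2=\sum_j\|[Y,A_j]\|_F^2$. Take polar decompositions $W_j=U_jA_j^{1/2}$, and let $B$ have diagonal blocks $U_jYU_j^\top$. The $j$th block of $BW-WY$ is $U_j[Y,A_j^{1/2}]$. Thus

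$$\|BW-WY\|_F\le Ce,\qquad\text{and likewise}\qquad\|B^\top W-WY^\top\|_F\le Ce.$$

Since $(I-P)W=0$, both $(I-P)BP$ and $PB(I-P)$ have Frobenius norm at most $Ce$. So $\|[B,P]\|_F\le Ce$, and Lemma 7 provides $t$ with $\|B-tI\|_F\le Ce$. Therefore

$$\|Y\|_F\le\|Y-tI\|_F=\|WY-tW\|_F\le Ce.$$

This bounds the spectral gap of the matrices $kA_j$ below by a constant.

Finally, fix a small constant $\theta>0$. If $n_j\ge Cm$, the same singular value bound gives $\|\Xi_j\Xi_j^\top/n_j-I\|\le\theta$ for all $j$, with probability at least $1-Ce^{-cm}$. After the change of coordinates $\sqrt k\,(GG^\top)^{-1/2}$, the class covariances are $kW_j^\top(\Xi_j\Xi_j^\top/n_j)W_j$. They are within $k\theta$ of $kA_j$ in operator norm, and their mean is within $\theta$ of $I$.

Whitening by the inverse square root of this mean gives $\|\Sigma_j-kA_j\|\le C\theta$. Such a perturbation changes the square root of the spectral gap by at most $2C\theta$. Choosing $\theta$ small enough yields $\gamma\ge c$. ∎
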